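\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gate}{\operatorname{Gate}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Sharp results regarding the replacement of Gaussian gates by soft-max
gates in high-dimensional mixture of linear experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

Mixture of linear experts (MoLE) models are usually given either Gaussian or
soft-max gates, and both choices yield dense classes. We determine how many
experts it costs to exchange the first gate for the second when the input
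dimension $p$ is large. For Gaussian inputs and a fixed number $K\ge2$ of
Gaussian gated Gaussian experts, the worst-case conditional Kullback--Leibler
error of the best soft-max gated model with $n$ experts is of order
$\min\{1,\sqrt p/\log n\}$, for $K\le n\le e^{p/8}$. We then consider gates
whose Gaussian components stay within bounded divergence of each other and have
weights bounded below, with inputs drawn from the mixture of those components.
For fixed experts with a common covariance matrix and constant means in convex
position, the logarithm of the number of soft-max gated experts needed for
vanishing error is, up to $o(\sqrt p)$, the value of an explicit semidefinite
program. Both lower bounds hold for all log-concave gates, with no restriction
on the size of the parameters. Mean functions behave differently: for Gaussian
inputs, fixed $K$ and fixed accuracy relative to the size of the experts,
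polynomially many experts suffice.

\textbf{Keywords:} conditional density; Gaussian gate; log-concavity; lower
bound; mixture of experts; semidefinite program

\section{Introduction}

A mixture of experts (MoE) model \citep{Jacobs1991,Jordan1994} describes an
output $Y\in\R^q$, given an input $X\in\R^p$, by averaging several simple
regression models with weights that depend on the input. We consider mixture of
linear experts (MoLE) models with Gaussian experts, whose conditional probability
density functions (PDFs) are
\begin{equation}\label{eq:mole}
f(y|x)=\sum_{z=1}^n\Gate_z(x)\,\phi_q(y;a_z+B_z^\top x,\Omega_z).
\end{equation}
Here $\phi_q(\cdot;\mu,\Sigma)$ is the normal PDF, and the gating functions are
non-negative and sum to one. Two gates are in common use. The soft-max gate is
\begin{equation}\label{eq:soft}
\Gate_z(x)=\frac{\exp(c_z+d_z^\top x)}{\sum_{\zeta=1}^n\exp(c_\zeta+d_\zeta^\top x)},
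\end{equation}
and the Gaussian gate of \citet{Xu1995}, with $K$ components, is
\begin{equation}\label{eq:gauss}
G_k(x)=\frac{e^{Q_k(x)}}{\sum_{l=1}^Ke^{Q_l(x)}},\qquad
Q_k(x)=\log\left[\pi_k\phi_p(x;\mu_k,\Sigma_k)\right],
\end{equation}
where the weights $\pi_k$ are positive and sum to one.

\citet{NCF2019} proved that Gaussian gated MoLE models with several outputs can
approximate continuous mean functions and, under regularity conditions, all the
univariate conditional PDFs at once. They pointed out that their conclusions
largely survive when (\ref{eq:gauss}) is replaced by (\ref{eq:soft}). They also
noted that their theorems give no rates. In one direction the exchange of gates
is free, because the soft-max gates are exactly the Gaussian gates with equal
covariance matrices (\citealp[Lem.~1]{NNCM2021}; see also
\citealp{Ingrassia2012}). In this article we ask how far the replacement of
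(\ref{eq:gauss}) by (\ref{eq:soft}) can be made quantitative.

The available rates for soft-max gated models, such as those of
\citet{Zeevi1998}, \citet{Jiang1999} and \citet{Norets2010}, are upper bounds
for fixed $p$. \citet{He2026} discuss linear and quadratic gating scores in
terms of the partitions that they induce. \citet{Usami2026} show that fusing
several soft-max heads into one can require exponentially many terms, in the
uniform norm on $\R^p$. We are not aware of an earlier exponential separation
between (\ref{eq:soft}) and (\ref{eq:gauss}) for conditional PDFs.

The closest work concerns convex geometry. \citet[Thms.~27 and 70]{DNS2023}
proved that the ball of radius $\sqrt p$ can be approximated, to error $\epsilon$
in Gaussian measure, by a polytope with
$\exp\{O(\sqrt p\,\epsilon^{-1}\log\epsilon^{-1})\}$ facets, and that
$\exp\{\Omega(\sqrt p)\}$ facets are needed for a small constant $\epsilon$.
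Their construction modifies a random polytope of \citet{Nazarov2003}; see
\citet{GHK2026} for recent work on polytopes and the ball. The scale $\sqrt p$
therefore has a precedent. Those results do not cover MoLE models, whose gates
are soft and whose decision regions need not be convex.

We prove three theorems. Theorem \ref{thm:rate} gives the worst-case error under
Gaussian inputs, up to factors that depend only on $K$. It shows that
$\exp\{\Theta(\sqrt p/\epsilon)\}$ experts are needed and suffice for
Kullback--Leibler (KL) error $\epsilon$, when $\epsilon$ is below a small constant
and above a large multiple of $p^{-1/2}$. Theorem \ref{thm:sdp} treats individual
models whose gating components overlap and whose experts have means in convex
position. It finds the leading constant in the exponent, which is the value of a
semidefinite program in the matrices $\Sigma_k^{-1}$. Theorem \ref{thm:mean}
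shows that, under Gaussian inputs, the mean function can be approximated to fixed
relative accuracy with polynomially many experts. Thus the two kinds of
approximation studied by \citet{NCF2019} respond very differently to a change of
gate.

Section 2 collects notation and two known results. We state our theorems in
Section 3 and prove them in Section 4. Section 5 contains a discussion, and the
Appendix contains the proofs of four lemmas.

\section{Preliminary results}

Write $[n]=\{1,\dots,n\}$ and $\gamma=N(0,I_p)$. The Euclidean, Frobenius and
operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$. We write
$A\succeq B$ when $A-B$ is positive semidefinite. A Gaussian law for the input is
always non-degenerate.

Let $\mathcal G_K$ be the class of models (\ref{eq:mole}) with $K$ experts and
gate (\ref{eq:gauss}). Let $\mathcal S_n$ be the class with at most $n$ experts
and gate (\ref{eq:soft}). Let $\mathcal H_n$ be the class with at most $n$
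experts in which every $\Gate_z$ is log-concave. No bounds are placed on any
parameters.

The function $\log\sum_\zeta\exp(c_\zeta+d_\zeta^\top x)$ is convex, so
$\mathcal S_n\subset\mathcal H_n$. Products of log-concave functions are
log-concave, so $\mathcal H_n$ also contains the hierarchical soft-max models of
\citet{Jordan1994} with $n$ leaves, at any depth. A top-$r$ gate with $N$ affine
scores \citep[cf.][]{Shazeer2017}, with ties broken by index, gives a model in
$\mathcal H_{N^r}$. To see this, split each gating function according to the
selected set of $r$ experts, which is selected on a convex region.

For an input law $\nu$, we use the conditional KL divergence
\[
D_\nu(g,f)=\int\!\!\int g(y|x)\log\frac{g(y|x)}{f(y|x)}\dd y\dd\nu(x).
\]
Suppose that $g\in\mathcal G_K$, and that every expert of $f$ is a copy of an
expert of $g$. Let $\hat G_k(x)$ be the total weight that $f$ gives to the copies
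of expert $k$. The log-sum inequality yields
\begin{equation}\label{eq:logsum}
D_\nu(g,f)\le\int\sum_{k=1}^KG_k\log\frac{G_k}{\hat G_k}\dd\nu .
\end{equation}

We need the following form of the inequality of \citet{BL1976}.

\begin{thm}\label{thm:BL}
Let $A$ be positive definite and let $h$ be log-concave. If $X$ has a PDF
proportional to $h(x)\exp(-x^\top Ax/2)$, then
$\operatorname{Var}u(X)\le\E[\nabla u(X)^\top A^{-1}\nabla u(X)]$ for every
polynomial $u$. In particular, $\operatorname{Cov}(X)\preceq A^{-1}$.
\end{thm}

We also need an instance of semidefinite programming duality, which is familiar
from quantum detection theory \citep{Holevo1973,YKL1975}.

\begin{thm}\label{thm:dual}
For real symmetric $p\times p$ matrices $P_1,\dots,P_K$,
\[
\min\{\tr\Lambda:\Lambda\succeq P_k\text{ for all }k\}
=\max\Big\{\sum_k\tr(P_k\Pi_k):\Pi_k\succeq0,\ \sum_k\Pi_k=I\Big\}.
\]
Both extrema are attained, and any optimizers satisfy $\Lambda=\sum_kP_k\Pi_k$.
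\end{thm}

\section{Main results}

Our first result determines the worst-case rate.

\begin{thm}\label{thm:rate}
There are absolute positive constants $C$, $c$ and $p_0$ such that the following
hold for every $q\ge1$.
\begin{enumerate}
\item[(i)] Let $K\ge2$, let $g\in\mathcal G_K$, and let $\nu$ be a mixture of at
most $K$ Gaussian laws on $\R^p$. If $K\le n\le e^p$, then
\[
\inf_{f\in\mathcal S_n}D_\nu(g,f)\le\min\Big\{\log K,\ CK^6\frac{\sqrt p}{\log n}\Big\}.
\]
\item[(ii)] For each $p\ge p_0$ there is a $g\in\mathcal G_2$ such that, for all
$n\le e^{p/8}$,
\[
\inf_{f\in\mathcal H_n}D_\gamma(g,f)\ge c\,\frac{\sqrt p}{\sqrt p+\log n}.
\]
\end{enumerate}
\end{thm}

A component can be split into identical copies, so
$\mathcal G_2\subset\mathcal G_K$. Hence, for fixed $K\ge2$, $p\ge p_0$ and
$K\le n\le e^{p/8}$,
\[
\sup_{g\in\mathcal G_K}\inf_{f\in\mathcal S_n}D_\gamma(g,f)
\asymp\min\Big\{1,\frac{\sqrt p}{\log n}\Big\}.
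\]
The proof of (ii) uses only the first output and only inputs with
$\|x\|^2\le2p$. The bound therefore also holds for the divergence between
univariate conditional PDFs, with $\gamma$ conditioned on this compact set. This
is the type of criterion used by \citet{NCF2019}.

We now turn to individual models. Fix $K$ and $q$, and consider a sequence
$g_p\in\mathcal G_K$ indexed by the input dimension. Let the input follow the
mixture that defines the gate, $\nu_p=\sum_k\pi_kN(\mu_k,\Sigma_k)$, as in
cluster-weighted modeling \citep{Ingrassia2012}. We use two assumptions.
\begin{itemize}
\item[{[A1]}] There is an $M\ge1$, independent of $p$, such that $1/\pi_k$,
$\|\mu_k\|$, $\|\Sigma_k-I\|_F$ and $\|\Sigma_k^{-1}-I\|_F$ are at most $M$, for
each $k\in[K]$.
\item[{[A2]}] The experts are $\phi_q(y;a_k,\Omega)$, where $a_1,\dots,a_K$ and
$\Omega$ do not depend on $p$, and the $a_k$ are distinct vertices of their
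convex hull.
\end{itemize}
Up to an affine change of the input, [A1] says that the weights are bounded below
and that the KL divergences between the components are bounded. When $K=2$, the
condition on the means in [A2] is just $a_1\ne a_2$. Define
\begin{equation}\label{eq:rho}
\rho_p=\frac12\Big[\min\{\tr\Lambda:\Lambda\succeq\Sigma_k^{-1}\text{ for all }k\}
-\min_k\tr\Sigma_k^{-1}\Big].
\end{equation}

\begin{thm}\label{thm:sdp}
Assume [A1], and let $p\to\infty$.
\begin{enumerate}
\item[(i)] If $\log n_p\ge\rho_p+3p^{1/3}$, then
$\inf_{f\in\mathcal S_{n_p}}D_{\nu_p}(g_p,f)=O(p^{-1/6})$.
\item[(ii)] If [A2] also holds and
$\inf_{f\in\mathcal H_{n_p}}D_{\nu_p}(g_p,f)\to0$, then
$\log n_p\ge\rho_p-o(\sqrt p)$.
\end{enumerate}
\end{thm}

For $K=2$, let $\Delta_\pm$ be the positive and negative parts of
$\Sigma_2^{-1}-\Sigma_1^{-1}$. Then
$\rho_p=\frac12\max\{\tr\Delta_+,\tr\Delta_-\}$. For example, take $\Sigma_1=I$
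and $\Sigma_2^{-1}=(1+t/\sqrt p)I$, with $t>0$ fixed. The two variances have a
ratio that tends to one, and yet the cost is $\exp\{(t/2+o(1))\sqrt p\}$ experts.

For $K\ge3$ the cost is not determined by the worst pair of components. Let $p$
be even, let $J$ be an orthogonal projection of rank $p/2$, and take the
precision matrices $I$, $I+tJ/\sqrt p$ and $I+t(I-J)/\sqrt p$. Each pair has
exponent $t\sqrt p/4$, whereas the three together have exponent $t\sqrt p/2$.

Finally, let $\mathcal M_n$ be the class of mean functions
$\sum_z\Gate_z(x)(a_z+B_z^\top x)$ of the models in $\mathcal S_n$.

\begin{thm}\label{thm:mean}
Let $X$ be Gaussian and let $m(x)=\sum_{k=1}^KG_k(x)e_k(x)$, where each
$e_k:\R^p\to\R^q$ is affine. For every integer $d\ge1$ and $n=\binom{p+d}{d}$,
\[
\inf_{\hat m\in\mathcal M_n}\E\|m(X)-\hat m(X)\|
\le\sqrt2\,K^{3/2}d^{-1/4}\max_k\big(\E\|e_k(X)\|^2\big)^{1/2}.
\]
\end{thm}

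Since $n\le(p+1)^d$, any fixed relative accuracy is reached with a number of
experts that is polynomial in $p$.

\section{Proofs of main results}

We first state four lemmas, which are proved in the Appendix. Until Section 4.2,
the letters $C$ and $c$, with or without subscripts, denote absolute positive
constants. Those without subscripts may change from line to line.

Call a map $T:\R^p\to[N]$ a \emph{router of size $N$} if there is a sequence of
soft-max gates with $N$ components that converges to $(\one\{T(x)=j\})_{j\in[N]}$
for almost every $x$. Given non-zero affine functions $u_1,\dots,u_m$, the
associated \emph{decision list} maps $x$ to the first $i$ with $u_i(x)>0$, or to
$m+1$ if there is none. We write $\mathrm H$ for entropy and $\mathrm I$ for
mutual information.

\begin{lem}\label{lem:router}
A decision list is a router. A tuple of routers is a router, whose size is the
product of their sizes. Let $g\in\mathcal G_K$, let $X$ have an absolutely
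continuous law $\nu$, and let $\P(Z=k|X)=G_k(X)$. If $T$ is a router of size $N$,
then $\inf_{f\in\mathcal S_{KN}}D_\nu(g,f)\le\mathrm I(Z;X\,|\,T(X))$.
\end{lem}

The next lemma says that a small random router can measure any quadratic
function accurately. It also signals when its measurement can be trusted.

\begin{lem}\label{lem:sense}
There are constants $C_0$ and $C$ with the following property. Let $Q$ be a
non-constant polynomial of degree at most two on $\R^p$, let $\nu_0$ be Gaussian,
let $C_0\sqrt p\le L\le p$, and put $\eta=\sqrt p/L$. Then there exist a number
$\kappa>0$, a router $T$ of size at most $e^{5L}$ that depends on a random seed
$\omega$, and functions $\hat Q\in\R$ and $W\in\{0,1\}$ of $(T(x),\omega)$, such
that:
\begin{enumerate}
\item[(a)] $\E_\omega[W\exp(|\hat Q-Q(x)|/\kappa)]\le C$, for every $x\in\R^p$;
\item[(b)] $\P(W=0)\le C\eta$, when the input has law $\nu_0$ and is independent
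of $\omega$;
\item[(c)] $\int\exp(-|Q(x)-\theta|/\kappa)\dd\nu_0(x)\le C\eta$, for every
$\theta\in\R$.
\end{enumerate}
\end{lem}

The last two lemmas show that a log-concave function with non-negligible Gaussian
mass cannot lose that mass quickly when the input is contracted.

\begin{lem}\label{lem:shell}
Let $p\ge64$ and $\sqrt p\le L\le p/4$. Put $\mathbb B=\{\|x\|^2\le p\}$ and
$\mathbb S=\{p<\|x\|^2\le p+p/(2L)\}$. Every log-concave $h:\R^p\to[0,1]$
satisfies
\[
\int_{\mathbb B}h\dd\gamma\ge e^{-3/2}\Big(\int_{\mathbb S}h\dd\gamma-e^{-L}\Big).
\]
\end{lem}

For $A\succeq0$, write $\gamma_A=N(0,(I+A)^{-1})$.

\begin{lem}\label{lem:tilt}
Let $h:\R^p\to[0,1]$ be log-concave with $\beta=\int h\dd\gamma>0$, and put
$v=\beta^{-1}\int xh(x)\dd\gamma(x)$. Then $\|v\|^2\le2\log(1/\beta)$. Moreover,
if $0\preceq A\preceq I$, then
\[
\int h\dd\gamma_A\ge\beta\exp\Big\{-\frac12\Big[\|A^{1/2}v\|
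+2\|A\|_\op^{1/2}\big(\|A\|_F+\|A\|_\op\|v\|\big)\Big]^2\Big\}.
\]
\end{lem}

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Part (i).} The choice $\hat G_k=1/K$ in (\ref{eq:logsum}) gives the bound
$\log K$. Put $L=\log n/(3K^3)$, so that $L\le p$. If $L<C_0\sqrt p$, the second
term in the minimum exceeds $\log K$ once $C\ge3C_0$, and we are done. Suppose
that $L\ge C_0\sqrt p$.

Let $\nu_1,\dots,\nu_J$ be the components of $\nu$, where $J\le K$. For each
$k<l$ such that $Q_k-Q_l$ is not constant, and each $j\in[J]$, apply Lemma
\ref{lem:sense} to $Q_k-Q_l$ and $\nu_j$. Use independent seeds, and collect them
in $\omega$. Let $T$ be the tuple of all these routers. Its size $N$ satisfies
$KN\le Ke^{5K^3L/2}\le n$. Below, $T$ also stands for $T(X)$, where $X\sim\nu$.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ consist of independent standard Gumbel
variables, independent of $(X,\omega)$. The index $Z$ that maximizes
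$Q_k(X)+\Gamma_k$ satisfies $\P(Z=k|X)=G_k(X)$ \citep{McFadden1974}. It is almost
surely determined by the comparisons
$\chi_{kl}=\one\{Q_k(X)-Q_l(X)>\Gamma_l-\Gamma_k\}$. Since
$\mathrm I(\Gamma;X|T,\omega)=0$, the chain rule gives
\begin{equation}\label{eq:chain}
\mathrm I(Z;X|T,\omega)\le\mathrm I(Z,\Gamma;X|T,\omega)
=\mathrm H(Z|T,\omega,\Gamma)\le\sum_{k<l}\mathrm H(\chi_{kl}|T,\omega,\Gamma).
\end{equation}

A pair with constant $Q_k-Q_l$ contributes zero. Fix any other pair, condition on
$\Gamma$, and write $Q=Q_k-Q_l$ and $\theta=\Gamma_l-\Gamma_k$. Let
$(\kappa_i,\hat Q_i,W_i)$, $i\in[J]$, be the corresponding objects from Lemma
\ref{lem:sense}, and put $V_i=W_i\exp(|\hat Q_i-Q(X)|/\kappa_i)$.

The conditional entropy is at most the expected logarithmic loss of any predictor
of $\chi_{kl}$ based on $(T,\omega)$. If every $W_i$ is zero, predict $1/2$.
Otherwise, let $i^*$ minimize $\kappa_i$ subject to $W_i=1$, and predict the value
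one with probability $[1+\exp\{-(\hat Q_{i^*}-\theta)/\kappa_{i^*}\}]^{-1}$. In
the latter case the loss is at most
\[
\log\Big[1+\exp\Big\{\frac{|\hat Q_{i^*}-Q(X)|-|Q(X)-\theta|}{\kappa_{i^*}}\Big\}\Big]
\le V_{i^*}e^{-|Q(X)-\theta|/\kappa_{i^*}}.
\]
Hence, for each $j\in[J]$, the loss is always at most
\[
e^{-|Q(X)-\theta|/\kappa_j}\sum_iV_i+\one\{W_j=0\}\Big(1+\sum_{i\ne j}V_i\Big).
\]
Given $X$, we have $\E[V_i|X]\le C$ by (a), and $W_j$ is independent of $V_i$ for
$i\ne j$. By (b) and (c), the expected loss is at most $CK\eta$ when
$X\sim\nu_j$. This holds for each $j$, and so it holds when $X\sim\nu$.

The right-hand side of (\ref{eq:chain}) is therefore at most
$CK^3\eta\le CK^6\sqrt p/\log n$. Some value of $\omega$ does at least as well as
the average, and Lemma \ref{lem:router} completes the proof.

\medskip\noindent\emph{Part (ii).} Let $p\ge64$ and $L=\sqrt p+\log n$, so that
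$L\le p/4$. With $\mathbb B$ and $\mathbb S$ as in Lemma \ref{lem:shell}, consider
the event
\[
\mathcal E=\{X\in\mathbb B,\ Y_1>0\}\cup\{X\notin\mathbb B,\ Y_1\le0\},\qquad X\sim\gamma.
\]
Under $f\in\mathcal H_n$, we have $\P_f(Y_1>0|X=x)=\bar h(x)=\sum_zh_z(x)$. Here
$h_z$ is the product of $\Gate_z$ and the standard normal distribution function
$\Phi$ evaluated at an affine function of $x$. Thus each $h_z$ is log-concave and
at most one. Summing Lemma \ref{lem:shell} over $z$ gives
\begin{equation}\label{eq:err}
\P_f(\mathcal E)\ge\int_{\mathbb B}\bar h\dd\gamma+\int_{\mathbb S}(1-\bar h)\dd\gamma
\ge e^{-3/2}\big(\gamma(\mathbb S)-e^{-\sqrt p}\big).
\end{equation}
By Stirling's formula, the $\chi^2_p$ PDF is at least $c/\sqrt p$ on
$[p,p+\sqrt p]$. As $p/(2L)\le\sqrt p$, it follows that
$\gamma(\mathbb S)\ge c\sqrt p/L$. Also $\sqrt p/L\ge4/\sqrt p$. For $p\ge p_0$ we
conclude that
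\[
\P_f(\mathcal E)\ge c_1\sqrt p/L\ge4c_1/\sqrt p .
\]

To define $g$, let $\lambda>0$, $\mu_1=\mu_2=0$, $\Sigma_1=I$ and
$\Sigma_2=I/(1+2\lambda)$. Choose the weights so that
$Q_1-Q_2=\lambda(\|x\|^2-p)$. Give the first and second experts the means
$(\lambda,0,\dots,0)^\top$ and $(-\lambda,0,\dots,0)^\top$, and identity
covariance matrices. Then $\P_g(\mathcal E)\to0$ as $\lambda\to\infty$. Fix
$\lambda$, depending only on $p$, such that $\P_g(\mathcal E)\le c_1/\sqrt p$. By
data processing and the comparison of KL divergence with Hellinger distance,
\[
D_\gamma(g,f)\ge\Big(\sqrt{\P_f(\mathcal E)}-\sqrt{\P_g(\mathcal E)}\Big)^2
\ge\frac{\P_f(\mathcal E)}4\ge\frac{c_1\sqrt p}{4L}.
\]

\subsection{Proof of Theorem \ref{thm:sdp}}

In this proof, constants may depend on $K$ and $M$. We drop the subscript $p$ and
write $P_k=\Sigma_k^{-1}$. Take optimizers $\Lambda$ and $\Pi_1,\dots,\Pi_K$ from
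Theorem \ref{thm:dual}. Since $0\preceq\Pi_l\preceq I$, the matrices
$S_k=\Lambda-P_k=\sum_l(P_l-P_k)\Pi_l$ satisfy
\begin{equation}\label{eq:S}
S_k\succeq0,\qquad\|S_k\|_F\le2KM,\qquad\max_k\tr S_k=2\rho\le2KM\sqrt p .
\end{equation}

\medskip\noindent\emph{Part (i).} Put $s_k(x)=x^\top S_kx$. Cancelling the factor
$\exp(-x^\top\Lambda x/2)$ in (\ref{eq:gauss}) shows that $G_k$ is proportional
to $\exp(\ell_k+s_k/2)$, where $\ell_k$ is affine. Let $u=p^{1/3}$ and
$m=\lceil e^{\rho+2u}\rceil$. Draw independent vectors $w_{ki}\sim N(0,S_k)$, for
$k\in[K]$ and $i\in[m]$. Consider the soft-max gate with scores
$\ell_k(x)\pm w_{ki}^\top x$, and attach expert $k$ to each of these. This uses
$2Km\le e^{\rho+3u}$ experts when $p$ is large. We have
\[
\hat G_k=\frac{G_kR_k}{\sum_lG_lR_l},\qquad
R_k(x)=\frac{e^{-s_k(x)/2}}m\sum_{i=1}^m\cosh(w_{ki}^\top x),\qquad\E_wR_k(x)=1.
\]
The integrand in (\ref{eq:logsum}) equals $\log\sum_lG_lR_l-\sum_kG_k\log R_k$.
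The first term has non-positive expectation, by Jensen's inequality. For
$0<r\le1$ we have $-\log r\le(1-r)(1-\log r)$, and $R_k\ge e^{-s_k/2}$. Hence
\begin{equation}\label{eq:up}
\E_wD_\nu(g,f)\le\sum_k\int(1+s_k/2)\,\E_w(1-R_k)_+\dd\nu .
\end{equation}

Fix $k$ and $x$, and write $s=s_k(x)$. The variable $R_k$ is the average of two
variables, each distributed as the mean of $m$ independent copies of
$\xi=\exp(\sqrt s\,\zeta-s/2)$, where $\zeta\sim N(0,1)$. We use the convexity of
$r\mapsto(1-r)_+$, and truncate $\xi$ at $\tau=e^{\rho+u}$, as in
\citet{CD2018}. The truncated variable has second moment at most $\tau$, so
\[
\E_w(1-R_k)_+\le\E[\xi\one\{\xi>\tau\}]+\sqrt{\tau/m}
\le\P(\sqrt s\,\zeta+s/2>\rho+u)+e^{-u/2}.
\]
If $s\le2\rho+u$, this is at most $\exp\{-u^2/(8(2\rho+u))\}+e^{-u/2}$, which is
$O(\exp(-cp^{1/6}))$. Such $x$ contribute $O(\sqrt p\exp(-cp^{1/6}))$ to
(\ref{eq:up}).

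For the remaining $x$, we have $\delta(x)=s_k(x)-\tr S_k>u$. By [A1] and
(\ref{eq:S}), $\delta$ has bounded mean and variance under each component of
$\nu$. These $x$ therefore contribute at most
\[
\int(1+\rho+\delta/2)\one\{\delta>u\}\dd\nu
\le\Big(\frac{1+\rho}{u^2}+\frac1{2u}\Big)\int\delta^2\dd\nu=O(p^{-1/6}).
\]
Some choice of the $w_{ki}$ does at least as well as the average.

\medskip\noindent\emph{Part (ii).} Choose $f=f_p\in\mathcal H_n$ with
$D_\nu(g,f)\to0$. By (\ref{eq:S}), we need only consider those $p$ for which
$\log n\le KM\sqrt p$. Relabel the components so that $\tr P_1$ is smallest, and
put
\[
\Delta_l=P_l-P_1,\qquad d_l=\frac{\tr(\Delta_l\Pi_l)}{2\sqrt p}.
\]
Then $|d_l|\le M$, and $\sum_ld_l=\rho/\sqrt p$ by Theorem \ref{thm:dual}. Fix
$t\ge1$, and let $A_l=t\Pi_l/\sqrt p$. Thus $\|A_l\|_\op\le t/\sqrt p$,
$\|A_l\|_F\le t$ and $\sum_lA_l=tI/\sqrt p$. Below, $R$, $c_2$, $C_1$ and $C_2$
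do not depend on $t$ or $p$, and $o(1)$ refers to $p\to\infty$ with $t$ fixed.

The idea is that contracting the input by $A_l$ lowers $G_1$ by a factor of about
$e^{-td_l}$. By Lemma \ref{lem:tilt}, a log-concave function can follow all these
changes only if its barycenter is far from the origin, and then its mass is
small.

\emph{Step 1: the target gate.} Under $\gamma$, the function
$Q_k-\log\phi_p(\cdot;0,I)$ has mean
$\log\pi_k-\KL(\gamma\|N(\mu_k,\Sigma_k))$ and variance
$\|P_k-I\|_F^2/2+\|P_k\mu_k\|^2$. Both are bounded under [A1]. For the mean, apply
$\lambda-1-\log\lambda\le(\lambda-1)(1-\lambda^{-1})$ to the eigenvalues of
$P_k$. It follows that
\[
F_l(x)=Q_1(x)-Q_l(x)=\tfrac12x^\top\Delta_lx+b_l^\top x+\text{constant}
\]
is bounded in $L^2(\gamma)$, as is $\|\Delta_lx\|$. Also $\|b_l\|$ is bounded.
Define the convex set $\mathbb D=\{x:\|\Delta_lx\|\le R\text{ for all }l\}$. By
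Markov's inequality we can choose $R$ so that, with $\gamma$-probability at least
$1/2$, we have $x\in\mathbb D$ and $|F_l(x)|\le R$ for all $l$. Consequently,
\begin{equation}\label{eq:G0}
\int_{\mathbb D}G_1\dd\gamma\ge c_2>0 .
\end{equation}

Since $(I+A_l)^{-1}-I=-A_l+A_l^2(I+A_l)^{-1}$, we have
\[
\int F_l\dd\gamma_{A_l}=\int F_l\dd\gamma-td_l+o(1).
\]
On $\mathbb D$ we have $F_l\le\tilde F_l+R^2/4$, where
$\tilde F_l=F_l-\|\Delta_lx\|^2/4$. The Hessian $\Delta_l-\Delta_l^2/2$ of
$\tilde F_l$ is at most $I/2$ and has bounded Frobenius norm. These properties,
and the bound on $\|b_l\|$, are preserved when $\gamma_{A_l}$ is standardized,
because its covariance matrix is at most $I$. For $\zeta\sim N(0,1)$ and
$\lambda\le1/2$,
\[
\log\E e^{\lambda(\zeta^2-1)/2+b\zeta}
=-\frac{\lambda+\log(1-\lambda)}2+\frac{b^2}{2(1-\lambda)}\le\frac{\lambda^2}2+b^2.
\]
Diagonalizing, we find that $\log\int e^{\tilde F_l}\dd\gamma_{A_l}$ exceeds
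$\int\tilde F_l\dd\gamma_{A_l}$ by at most a constant. As $G_1\le e^{F_l}$ and
$\tilde F_l\le F_l$, we obtain, for large $p$,
\begin{equation}\label{eq:Gl}
\int_{\mathbb D}G_1\dd\gamma_{A_l}\le C_1e^{-td_l}.
\end{equation}

\emph{Step 2: transfer to $f$.} By [A2], there is a vector $a$ with
$a^\top a_1>a^\top a_l$ for all $l\ne1$. Let $\alpha_l$ be the probability that
expert $l$ assigns to the half-space $\mathbb U=\{y:a^\top y>b\}$. For large $b$,
depending on $t$ but not on $p$, we have $\alpha_l\le e^{-Mt}\alpha_1$ for all
$l\ne1$. Then
\[
\alpha_1G_1(x)\le\P_g(Y\in\mathbb U|X=x)\le\alpha_1\big(G_1(x)+e^{-Mt}\big).
\]

By Pinsker's inequality, the total variation distance between $g(\cdot|x)$ and
$f(\cdot|x)$ tends to zero in $\nu$-probability. Let $A$ be $0$ or any $A_l$. The
PDF of $\nu$ is at least $e^{Q_1}$, so
\[
\KL(\gamma_A\|\nu)\le\KL(\gamma_A\|\gamma)+\int\big(\log\phi_p(\cdot;0,I)-Q_1\big)\dd\gamma_A
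\le\frac{t^2}2+\frac{Mt}2+O(1).
\]
Every Borel set $E$ satisfies
$\gamma_A(E)\log(1/\nu(E))\le\KL(\gamma_A\|\nu)+\log2$. The total variation
distance therefore tends to zero in $\gamma_A$-probability, and hence in
$L^1(\gamma_A)$.

Let $h_z(x)$ be the product of $\one_{\mathbb D}(x)$, $\Gate_z(x)$, and the
probability that expert $z$ of $f$ assigns to $\mathbb U$. Each $h_z$ is
log-concave and at most one. Put $\bar h=\sum_zh_z$. From (\ref{eq:G0}),
(\ref{eq:Gl}) and $d_l\le M$,
\[
\int\bar h\dd\gamma\ge\alpha_1c_2-o(1),\qquad
\int\bar h\dd\gamma_{A_l}\le\alpha_1(C_1+1)e^{-td_l}+o(1).
\]
Since $e^{-td_l}\ge e^{-Mt}$, it follows that for large $p$,
\begin{equation}\label{eq:ratio}
\int\bar h\dd\gamma_{A_l}\le C_2e^{-td_l}\int\bar h\dd\gamma\qquad(l\in[K]).
\end{equation}

\emph{Step 3: counting.} Let $\beta_z=\int h_z\dd\gamma$, and keep only those $z$
with $\beta_z\ge1/(np)$. The others have total mass at most $1/p$, which is a
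vanishing fraction of $\int\bar h\dd\gamma$. For each retained $z$, let $v_z$ be
the vector from Lemma \ref{lem:tilt}. Then
\[
\|v_z\|^2\le2\log(np)=O(\sqrt p).
\]
For fixed $t$, it follows that $\|A_l^{1/2}v_z\|$ is bounded, and that the second
term in the square brackets of Lemma \ref{lem:tilt} is $O(p^{-1/4})$. Thus,
uniformly in the retained $z$,
\[
\int h_z\dd\gamma_{A_l}\ge\beta_z\exp\{-v_z^\top A_lv_z/2-o(1)\}.
\]
Let $\bar\beta_z$ be the retained $\beta_z$, normalized to sum to one. Summing
over $z$, and using Jensen's inequality and (\ref{eq:ratio}), gives
\[
\frac12\sum_z\bar\beta_z\,v_z^\top A_lv_z\ge td_l-\log C_2-o(1).
\]
Now sum over $l$. Since $\sum_lA_l=tI/\sqrt p$, we obtain
\[
\frac t{\sqrt p}\log(np)\ge\frac{t\rho}{\sqrt p}-K\log C_2-o(1).
\]
Hence $\liminf(\log n-\rho)/\sqrt p\ge-Kt^{-1}\log C_2$. Letting $t\to\infty$
completes the proof.

\subsection{Proof of Theorem \ref{thm:mean}}

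We combine the noise sensitivity argument of \citet{Kane2011} with Hermite
truncation, as used by \citet{KOS2008}. After an affine change of variables,
$X\sim\gamma$. Let $X'$ be an independent copy of $X$, and let
$X_\theta=X\cos\theta+X'\sin\theta$.

For a quadratic $Q$, the trigonometric polynomial $\theta\mapsto Q(X_\theta)$
either vanishes identically or has at most four zeros per period. The law of
$(X_\varphi,X_{\varphi+\theta})$ does not depend on $\varphi$. Averaging over
$\varphi$ shows that $\one\{Q>0\}$ differs at $X$ and $X_\theta$ with probability
at most $2\theta/\pi$. In the Gumbel representation of Section 4.1, the event
$\{Z=k\}$ is decided by $K-1$ such comparisons. Therefore
\[
\E\big(G_k(X)-G_k(X_\theta)\big)^2\le\E|G_k(X)-G_k(X_\theta)|\le K\theta .
\]
The left-hand side equals $2\sum_j(1-\cos^j\theta)\|G_{k,j}\|^2_{L^2(\gamma)}$,
where $G_{k,j}$ is the Hermite component of $G_k$ of degree $j$. Take
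$\theta=d^{-1/2}$, so that $2(1-\cos^j\theta)\ge2(1-e^{-1/2})\ge1/2$ for $j>d$.
The polynomial $U_k=\sum_{j\le d}G_{k,j}$ then satisfies
$\|G_k-U_k\|^2_{L^2(\gamma)}\le2K/\sqrt d$. By the Cauchy--Schwarz inequality,
$\sum_kU_ke_k$ approximates $m$ within the stated bound.

It remains to approximate $\sum_kU_ke_k$ from $\mathcal M_n$. Replace each $x_i$
in $U_k$ by $(e^{\delta x_i}-1)/\delta$. This gives a sum
$\sum_\alpha c_{k\alpha}e^{\delta\alpha^\top x}$ over the $n$ multi-indices
$\alpha$ of order at most $d$. The function
\[
\hat m_\delta(x)=\sum_\alpha\frac{e^{\delta\alpha^\top x}}{\sum_{\alpha'}e^{\delta\alpha'^\top x}}
\Big[n\sum_kc_{k\alpha}e_k(x)\Big]
\]
belongs to $\mathcal M_n$ and tends pointwise to $\sum_kU_ke_k$ as $\delta\to0$.
For $\delta\le1$ it is dominated by $\exp\{C'(1+\|x\|)\}$, with $C'$ independent
of $\delta$. The convergence therefore holds in $L^1(\gamma)$.

\section{Discussion and conclusions}

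Gaussian and soft-max gates are interchangeable for the purpose of denseness, but
in high dimensions they are far from interchangeable for conditional PDFs. The
obstruction is the log-concavity of each gating function, together with the
positivity of the experts. Under the assumptions of Theorem \ref{thm:sdp}, a flat
soft-max gate already attains the best exponent available to any log-concave
gate, up to $o(\sqrt p)$. Hierarchies of soft-max gates therefore do not help at
this scale. Mean functions avoid the obstruction because the experts in Theorem
\ref{thm:mean} may be large and may cancel.

The complement of a polytope with $N$ facets is a disjoint union of at most $N$
convex sets. Inequality (\ref{eq:err}) therefore shows that such a polytope
differs from the ball $\mathbb B$ on a set of Gaussian measure at least
$c\sqrt p/(\sqrt p+\log N)$, for $p\ge p_0$ and $N\le e^{p/8}$. In this range,
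the upper bound of \citet{DNS2023} has the correct dependence on $\epsilon$, apart
from its factor $\log\epsilon^{-1}$.

We have not optimized the factor $K^6$ in Theorem \ref{thm:rate}, and we do not
determine the rate for $n>e^{p/8}$. The lower bound in Theorem \ref{thm:sdp} uses
[A2] to isolate one expert. We do not know the exponent when some experts cannot
be isolated in this way.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:router}}

For a decision list, use the scores $t^{m+1-i}u_i(x)$ for $i\in[m]$, and the
score $0$ for the last component. Let $t\to\infty$. At any $x$ where no $u_i$
vanishes, the score of the selected index exceeds all the others by a margin that
tends to infinity.

For a tuple of routers, index the components by tuples and add the scores. The
resulting soft-max gate is the product of the individual gates. This is the
soft-max form of the product construction of \citet[Lem.~3]{NCF2019}.

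For the last claim, let $r(k|j)=\P(Z=k|T(X)=j)$, which is positive. Put
$r(k|j)=1/K$ if $\P(T(X)=j)=0$. Let $\ell_j$ be the scores of a soft-max gate in
the sequence that defines $T$. Use the $KN$ scores $\ell_j+\log r(k|j)$, and
attach expert $k$ to the pair $(j,k)$. Along the sequence,
$\hat G_k(x)\to r(k|T(x))$ almost everywhere, and $\hat G_k\ge\min_jr(k|j)>0$. By
dominated convergence, the right-hand side of (\ref{eq:logsum}) tends to
$\mathrm H(Z|T(X))-\mathrm H(Z|X)=\mathrm I(Z;X|T(X))$.

\subsection*{Proof of Lemma \ref{lem:sense}}

We take $C_0$ large, so that $L$ and $p$ exceed any required absolute constant.
Note that $p\le L^2$, $\eta\le1$, and $\eta^2\ge1/L\ge1/p$. After an affine change
of variables, $\nu_0=\gamma$ and
\[
Q(x)=Q(0)+\sum_{i=1}^p(\lambda_ix_i^2+b_ix_i),
\]
where the variances $v_i=2\lambda_i^2+b_i^2$ are non-increasing in $i$. Put
\[
V=\sum_{i\ge1}v_i>0,\qquad U=\sum_{i\ge4}v_i,\qquad
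\kappa=100\eta\sqrt U+7\eta^2\sqrt V .
\]

\emph{Proof of (c).} Let $\zeta\sim N(0,1)$. The inequality $e^y\ge1+y$ gives
\[
\big|\E e^{\mathrm it(\lambda_i\zeta^2+b_i\zeta)}\big|^{-4}
=(1+4t^2\lambda_i^2)\exp\Big\{\frac{2t^2b_i^2}{1+4t^2\lambda_i^2}\Big\}\ge1+2t^2v_i .
\]
Split the indices into their four residue classes modulo $4$. The $v_i$ in each
class sum to at least $v_4+v_8+\cdots\ge U/4$. The characteristic function
$\varphi$ of $Q(X)$ therefore satisfies
\[
|\varphi(t)|\le\min\{(1+2t^2V)^{-1/4},\ (1+t^2U/2)^{-1}\}.
\]
Since $e^{-|y|/\kappa}=\pi^{-1}\int\kappa\cos(ty)(1+\kappa^2t^2)^{-1}\dd t$, the
integral in (c) is at most
\[
\frac1\pi\int\frac{\kappa|\varphi(t)|}{1+\kappa^2t^2}\dd t
\le C\min\Big\{\Big(\frac\kappa{\sqrt V}\Big)^{1/2},\ \frac\kappa{\sqrt U}\Big\}.
\]
Either $\kappa\le107\eta^2\sqrt V$ or $\kappa\le107\eta\sqrt U$, and (c) follows.

\emph{The deterministic part of the router.} A decision list with the $2p$
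functions $\pm x_i-L$ detects whether $x$ is in the box $[-L,L]^p$. We set $W=0$
outside the box. This event has probability at most $2pe^{-L^2/2}\le C\eta$.

Inside the box, $|b^\top x|\le L^2\sqrt V$. Four decision lists, each of size at
most $\lceil2L^3\rceil$, locate $x_1$, $x_2$ and $x_3$ to within $L^{-2}$, and
$b^\top x$ to within $\sqrt V/L$. They determine
$Q(0)+b^\top x+\sum_{i\le3}\lambda_ix_i^2$ to within
$7\sqrt V/L\le7\eta^2\sqrt V$.

If $U=0$, the construction is complete. Otherwise the rest of $Q$ equals
$\sqrt U(s_+-s_-)$, where
\[
s_\pm(x)=\sqrt p+U^{-1/2}\sum_{i\ge4}(\lambda_i)_\pm x_i^2 .
\]

\emph{The random part of the router.} Let $s$ be either of $s_\pm$, and write
$s(x)=\sqrt p+\sum_i\alpha_ix_i^2$, where $\alpha_i\ge0$ and
$\sum_i\alpha_i^2\le1/2$. We have $s\ge\sqrt p$ everywhere, and
$s\le2L^2\sqrt p$ in the box. Under $\gamma$, the mean of $s$ is at most
$2\sqrt p$ and its variance is at most one. Thus $\gamma(s>3\sqrt p)\le1/p$.

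We use random half-spaces, in the manner of \citet{Nazarov2003} and
\citet{DNS2023}, but we record the index of the first one that contains $x$. With
independent standard normal variables $\zeta_{ji}$, let
\[
u_j(x)=p^{1/4}\zeta_{j0}+\sum_i\sqrt{\alpha_i}\,\zeta_{ji}x_i-\tau,\qquad\tau^2=L\sqrt p .
\]
For fixed $x$, the first index $N$ with $u_N(x)>0$ is geometric, with success
probability $r=e^{-\psi(s(x))}$, where $\psi(s)=-\log\Phi(-\tau/\sqrt s)$. For
$y>0$,
\begin{equation}\label{eq:geo}
\P(rN\le y)\le y,\qquad\P(rN\ge y)\le e^{1-y}.
\end{equation}
Together with $\E[rN]=1$, the first of these gives
\begin{equation}\label{eq:mom}
\E e^{|\log N-\psi(s(x))|/2}\le\E(rN)^{1/2}+\E(rN)^{-1/2}\le3 .
\end{equation}
The function $\psi$ is decreasing. Since $\Phi'(y)\ge y\Phi(-y)$, we have
\begin{equation}\label{eq:slope}
-\psi'(s)\ge\frac{\tau^2}{2s^2}\ge\frac1{50\eta}\qquad(0<s\le5\sqrt p).
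\end{equation}
In particular, $\psi$ falls by at least $L/50$ across each of
$[3\sqrt p,4\sqrt p]$ and $[4\sqrt p,5\sqrt p]$.

Use the decision list of $u_1,\dots,u_m$, where $m=\lceil e^{2L}\rceil$. Say that
the list \emph{accepts} if $e^{\psi(4\sqrt p)}\le N\le m$. In that case, define
$\hat s\in[\sqrt p,4\sqrt p]$ by $\psi(\hat s)=\min\{\log N,\psi(\sqrt p)\}$.

If $s(x)\le3\sqrt p$, then (\ref{eq:geo}) and $r\ge\Phi(-\sqrt L)\ge e^{-L}$ show
that the list fails to accept with probability at most
$e^{-L/50}+\exp(-e^L)\le C\eta$. Next, for every $x$ in the box, we claim that
\begin{equation}\label{eq:acc}
\E\big[\one\{\text{accept}\}\,e^{|\hat s-s(x)|/(100\eta)}\big]\le3 .
\end{equation}
If $s(x)\le5\sqrt p$, then (\ref{eq:slope}) gives
$|\hat s-s(x)|\le50\eta|\log N-\psi(s(x))|$, and the claim follows from
(\ref{eq:mom}). If $s(x)>5\sqrt p$, then by (\ref{eq:geo}) the list accepts with
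probability at most $\exp(1-e^{L/50})$. In this case
$|\hat s-s(x)|/(100\eta)\le L^3/50$, so the claim holds for large $L$.

\emph{Conclusion.} Use independent lists for $s_+$ and $s_-$. Let $T$ be the
tuple of all the lists above. Its size is at most
$(2p+1)\lceil2L^3\rceil^4(m+1)^2\le e^{5L}$. Set $W=1$ when $x$ is in the box and
both random lists accept. Then (b) follows from the bounds above. Form $\hat Q$
by inserting the estimates into the decomposition of $Q$. When $W=1$,
\[
\frac{|\hat Q-Q(x)|}\kappa\le1+\frac{|\hat s_+-s_+(x)|}{100\eta}
+\frac{|\hat s_--s_-(x)|}{100\eta}.
\]
By (\ref{eq:acc}) and independence, (a) holds with constant $9e$.

\subsection*{Proof of Lemma \ref{lem:shell}}

We may assume that $\int h\dd\gamma>e^{-L}$. After a change on a null set, we may
also assume that $h$ is upper semicontinuous. The function
$\Psi(x)=\|x\|^2/2-\log h(x)$ is $1$-strongly convex and attains its minimum at
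some point $w$. Thus
\begin{equation}\label{eq:strong}
\Psi(x)\ge\Psi(w)+\|x-w\|^2/2 .
\end{equation}
Integration gives $e^{-L}<\int h\dd\gamma\le e^{-\Psi(w)}\le e^{-\|w\|^2/2}$, and
so $\|w\|^2\le2L$.

Let $r=\sqrt{1-1/L}$ and $x'=w+r(x-w)$. By strong convexity and
(\ref{eq:strong}),
\[
\Psi(x')\le r\Psi(x)+(1-r)\Psi(w)-\frac{r(1-r)}2\|x-w\|^2
\le\Psi(x)-\frac{\|x-w\|^2}{2L}.
\]
Let $E=\{x\in\mathbb S:w^\top x\le\|w\|\sqrt{2L}\}$, so that
$\gamma(\mathbb S\setminus E)\le e^{-L}$. For $x\in E$, we have
\[
\|x-w\|^2\ge p-2\|w\|\sqrt{2L}+\|w\|^2\ge p-2L,
\]
and, because $L\le p/4$,
\[
\|x'\|^2\le r^2\|x\|^2+2L(1-r^2)\le\Big(1-\frac1L\Big)\Big(p+\frac p{2L}\Big)+2\le p .
\]
The map $x\mapsto x'$ thus sends $E$ into $\mathbb B$, and its Jacobian is $r^p$.
Hence
\[
\int_{\mathbb B}h\dd\gamma\ge\Big(1-\frac1L\Big)^{p/2}e^{(p-2L)/(2L)}\int_Eh\dd\gamma
\ge e^{-1-p/(2L^2)}\int_Eh\dd\gamma ,
\]
where we used $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$. Since $p\le L^2$, the
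lemma follows.

\subsection*{Proof of Lemma \ref{lem:tilt}}

Jensen's inequality gives
$e^{\|v\|^2}\le\beta^{-1}\int e^{v^\top x}h\dd\gamma\le\beta^{-1}e^{\|v\|^2/2}$,
which is the first claim.

For $s\in[0,1]$, let $X_s$ have the law proportional to $h\dd\gamma_{sA}$, and
let $v_s=\E X_s$, so that $v_0=v$. By Theorem \ref{thm:BL},
$\operatorname{Cov}(X_s)\preceq(I+sA)^{-1}\preceq I$. Therefore
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm ds}\log\int h\dd\gamma_{sA}
=\frac12\tr\big[A(I+sA)^{-1}\big]-\frac12\E[X_s^\top AX_s]\ge-\frac12\|A^{1/2}v_s\|^2 .
\end{equation}
For a unit vector $a$, the derivative of $a^\top v_s$ is
$-\operatorname{Cov}(a^\top X_s,X_s^\top AX_s/2)$. Theorem \ref{thm:BL} gives
$\operatorname{Var}(a^\top X_s)\le1$ and
\[
\operatorname{Var}(X_s^\top AX_s/2)\le\E\|AX_s\|^2\le\|A\|_F^2+\|Av_s\|^2 .
\]
By the Cauchy--Schwarz inequality and $\|A\|_\op\le1$,
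\[
\Big\|\frac{\mathrm dv_s}{\mathrm ds}\Big\|\le\|A\|_F+\|A\|_\op\|v\|+\|v_s-v\| .
\]
Gr\"onwall's inequality now yields $\|v_s-v\|\le2(\|A\|_F+\|A\|_\op\|v\|)$. Insert
this bound into (\ref{eq:deriv}) and integrate over $s\in[0,1]$.

\end{document}
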